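\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[2]{\par\medskip\noindent{\bf Step #1:} {\it #2}\par\medskip\noindent}

\begin{document}

\title[Weight decay and the Morse property]{Weight decay makes the loss Morse for typical activations, and for shallow networks with any non-polynomial analytic activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

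\begin{abstract}
Bottman, Cooper and Lerario proved that the loss of a neural network becomes Morse when each parameter is penalized with its own generic coefficient.
They conjectured that for nonlinear networks a single coefficient suffices.
We prove this in two settings.
After an arbitrarily small random perturbation of any smooth activation function, it holds for all depths, all widths and all data sets simultaneously.
For one hidden layer and enough generic data, it holds with no perturbation for every analytic activation function that is not a polynomial, including softplus, GELU and SiLU.
\end{abstract}

\maketitle

\section{Introduction}

Let $L\colon\bR^d\to\bR$ be the loss function of a neural network with a smooth activation function.
The generalized and the standard L2 regularizers are
\[
R_{\vec\eps}(\alpha)\coloneqq\eps_1\alpha_1^2+\cdots+\eps_d\alpha_d^2,
\qquad
\eps R_s(\alpha)\coloneqq\eps|\alpha|^2.
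\]
The main theorem of Bottman--Cooper--Lerario \cite[Theorem 4.1]{BCL} says that $L+R_{\vec\eps}$ is Morse for a residual set of $\vec\eps\in\bR^d$.
The regularizer used in practice is $\eps R_s$, known as weight decay.
It occupies a single ray in the space of coefficients, so that theorem gives no information about it.
The same authors show that weight decay fails to make the loss of a linear network Morse, and they conjecture that it succeeds for nonlinear networks with enough data \cite[\S2]{BCL}.

In this paper we reduce the number of generic coefficients from $d$ to one, for two large classes of networks.

\subsection{Morse functions}

A smooth function is \emph{Morse} if its Hessian is invertible wherever its gradient vanishes.
The usual way to show that almost every member of a family is Morse is to check that the family moves the gradient in every direction.
A single coefficient cannot do this.
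Varying the data or the activation function does not do it either, because these variations respect permutations of the neurons and so cannot separate two equal neurons.
The main difficulty is to treat such redundant parameters.

\subsection{Prior work}

The generalized L2 regularizer was introduced for linear networks by Mehta--Chen--Tang--Hauenstein \cite{MCTH}.
The theorem of \cite{BCL} rests on a result of Lerario \cite{Ler} that applies to every smooth function.

Sontag \cite{So96} proved that, for analytic least-squares problems with generic data, only countably many functions arise from critical points.
The closest result to our second theorem is due to Benning--Dereich \cite{BD}.
They consider the expected squared error of a shallow analytic network with one output, a random target and an analytic convex regularizer.
They show that it is almost surely Morse on a set of \emph{efficient} parameters, which is defined by a linear independence condition and which they determine for sigmoid and tanh.
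This set excludes networks with repeated or unused neurons.
Our results hold on the whole parameter space.

Several of our tools come from earlier work.
Lemma \ref{lem:jets} is a form of the multijet transversality theorem \cite[Ch.\ II, \S4]{GG}.
Le Gal \cite{LeG} used transversality to show that the jets of a generic smooth function satisfy few relations, and \S\ref{s:typical} is in the same spirit.
Recent finiteness proofs for Gaussian mixtures \cite{AR,Ok} recover a critical point from values of the exponential function, much as Lemma \ref{lem:backprop} recovers it from values of the activation function.
Lemma \ref{lem:sample} is a version of Sontag's sampling theorem \cite{So02}.
The fact that each neuron of a critical shallow network is a critical point of one common potential is known; see Tansley--Cartis \cite{TC}, whose Proposition 3.4(i) takes nondegeneracy for this potential as a hypothesis.

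\section{Results}
\label{s:results}

Let $c_0,c_1,\ldots$ be independent and uniformly distributed in $[-1,1]$, and set
\[
\psi(u)\coloneqq e^{-u^2}\sum_{i\geq0}c_i\frac{u^i}{i!}.
\]
This function is entire, and each quantity $\sup_{u\in\bR}|u^p\psi^{(q)}(u)|$ is bounded independently of the $c_i$.
Give $\cC^\infty(\bR)$ the topology of locally uniform convergence of all derivatives.
We say that a property holds for \emph{typical} $\sigma$ if it holds on a $G_\delta$ subset of $\cC^\infty(\bR)$ which, for every smooth $\sigma_0$ and every $\eta>0$, contains $\sigma_0+\eta\psi$ with probability one.
Such a set is dense, hence residual.
A countable intersection of such sets is again one.

The \emph{layered networks} of \S\ref{ss:notation} include feedforward and convolutional networks of any depth and width, with connections allowed to skip layers.
The \emph{admissible losses} include the L2 loss and cross entropy.
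In \S\ref{s:typical} we prove the following.

\medskip
\noindent{\bf Theorem \ref{thm:typical}.}
{\it Fix an admissible loss.
For a typical activation function, the following hold for every layered network, every data set $D$ and every $\vec\eps\in\bR_{>0}^d$.
\begin{itemize}
\item[(a)] $L+R_{\vec\eps}$ has at most countably many critical points.
\item[(b)] $L+\lambda R_{\vec\eps}$ is Morse for all but countably many $\lambda>0$.
\item[(c)] $L+R_{\vec\eps}$ is Morse if $D$ and $\vec\eps$ have rational entries.
\end{itemize}}
\medskip

Thus the exceptional set in \cite[Theorem 4.1]{BCL} meets \emph{every} positive ray, including the ray of weight decay, in a countable set.
The activation function is chosen once, before the network and the data.
The data need not be generic, and the network may be overparametrized.
If $\sigma_0$ is softplus, GELU or SiLU, then for fully connected networks with activation $\sigma_0+\eta\psi$ and either of the two standard losses we obtain more.
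Almost surely, $L+\eps R_s$ has finitely many critical points for every $\eps>0$, and the exceptional values of $\eps$ can accumulate only at zero (Corollary \ref{cor:finite}).

In \S\ref{s:analytic} the activation function is not perturbed.
The \emph{nondegenerate losses}, also defined in \S\ref{ss:notation}, include the L2 loss.

\medskip
\noindent{\bf Theorem \ref{thm:shallow}.}
{\it Consider a fully connected network with layers of widths $a,k,b$, a real analytic activation function that is not a polynomial, and a nondegenerate loss.
Let $n>(2k+2)(2a+3)$.
Then for almost all inputs $x_1,\ldots,x_n$ and every $\eps>0$, the function $L+\eps R_s$ is Morse for almost all labels $y_1,\ldots,y_n$.}
\medskip

Since $d=k(a+b+1)+b$, it is enough to have $n\geq8d$.
By Fubini's theorem, almost every data set of this size gives a Morse function for almost every $\eps>0$.

Unlike the theorem of \cite{BCL}, both results restrict the activation function.
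Some restriction beyond nonlinearity is necessary.
Example \ref{ex:two} shows that ``typical'' cannot be replaced by ``nonlinear'' in the first theorem, and that the second does not extend as stated to two hidden layers.

\section{Basics}

\subsection{Background}

Throughout, ``analytic'' means real analytic.
Besides Sard's theorem, we use three standard results.

\begin{itemize}
\item
\emph{Parametric transversality} \cite[\S2.3]{GP}.
If a smooth map $\Gamma\colon A\times C\to Z$ is transverse to a submanifold $Y$, then so is $\Gamma(\cdot,c)$ for almost every $c\in C$.

\item
\emph{Structure of analytic sets} \cite[\S2]{BM}.
The zero set of an analytic map is locally connected, and is a countable union of analytic submanifolds.
In particular, it is discrete if it is countable.

\item
\emph{The $\Delta$-system lemma} \cite[Ch.\ 9]{Jech}.
If $(T_e)_{e\in E}$ are finite sets and $E$ is uncountable, then there are an uncountable $E'\subset E$ and a set $T_0$ such that $T_e\cap T_{e'}=T_0$ for all distinct $e,e'\in E'$.
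(The sets need not be distinct. If one occurs uncountably often, take it as $T_0$.)
\end{itemize}

\subsection{Notation}
\label{ss:notation}

\subsubsection{Layered networks}

A \emph{layered network} with $\ell\geq1$ hidden layers has parameters $\alpha=(\alpha^1,\ldots,\alpha^{\ell+1})\in\bR^d$, divided into blocks.
Given an activation function $\sigma$, it maps $x\in\bR^a$ to $f_\alpha(x)\coloneqq u^{\ell+1}\in\bR^b$, where
\begin{equation}
\label{eq:network}
u^j=A_j(\alpha^j)\,(1,x,h^1,\ldots,h^{j-1})\quad(j\leq\ell+1),
\qquad
h^j=\sigma(u^j)\quad(j\leq\ell).
\end{equation}
Here $\sigma$ acts on each coordinate, and every entry of the matrix $A_j(\alpha^j)$ is either a coordinate of $\alpha^j$ or a fixed rational number.
Weights may thus be shared within a layer, but not between layers.
There are countably many layered networks.
The \emph{fully connected} case is $u^j=M_jh^{j-1}+\mathbf b_j$, with $h^0=x$ and $\alpha^j=(M_j,\mathbf b_j)$.

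\subsubsection{The loss function}

A data set is a tuple $D=(x_i,y_i)_{i\leq n}\in(\bR^a\times\bR^b)^n$.
Given a smooth loss $\zeta(z,y)$ on $\bR^b\times\bR^b$, we set
\[
L(\alpha)\coloneqq\sum_{i=1}^n\zeta(f_\alpha(x_i),y_i).
\]
We call $\zeta$ \emph{admissible} if it is analytic, and convex in $z$.
Examples are the L2 loss $|z-y|^2$ and the cross entropy $\log\sum_me^{z_m}-y\cdot z$.
We call $\zeta$ \emph{nondegenerate} if the matrix $\partial_y\nabla_z\zeta$ is everywhere invertible.

\section{Typical activation functions}
\label{s:typical}

\begin{theorem}
\label{thm:typical}
Fix an admissible loss.
For a typical activation function, the following hold for every layered network, every data set $D$ and every $\vec\eps\in\bR_{>0}^d$.
\begin{itemize}
\item[(a)] $L+R_{\vec\eps}$ has at most countably many critical points.
\item[(b)] $L+\lambda R_{\vec\eps}$ is Morse for all but countably many $\lambda>0$.
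\item[(c)] $L+R_{\vec\eps}$ is Morse if $D$ and $\vec\eps$ have rational entries.
\end{itemize}
\end{theorem}

We will apply transversality to the list of \emph{distinct} numbers at which the network evaluates $\sigma$.
Repeated neurons then cause no trouble.
Two lemmas prepare the proof.

\subsection{Jets of the activation function}

For $t\in\bR^m$, write
\[
j\sigma(t)\coloneqq\bigl(\sigma(t_i),\sigma'(t_i),\sigma''(t_i)\bigr)_{i\leq m}\in\bR^{3m}.
\]
Let $C_m\subset\bR^m$ be the set of tuples with distinct entries; $C_0$ is a point.

\begin{lemma}
\label{lem:jets}
Let $A$ be a manifold and $Y\subset A\times C_m\times\bR^{3m}$ a submanifold.
For typical $\sigma$, the map $\Gamma_\sigma(\pi,t)\coloneqq(\pi,t,j\sigma(t))$ on $A\times C_m$ is transverse to $Y$.
\end{lemma}

\begin{proof}
If $Y'\subset Y$ is compact, then $\Gamma_\sigma^{-1}(Y')$ lies in a compact set independent of $\sigma$.
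Hence transversality along $Y'$ is an open condition on $\sigma$, and transversality to $Y$ is a $G_\delta$ condition.

Now take $\sigma=\sigma_0+\eta\psi$ and fix the $c_i$ with $i\geq3m$.
By Hermite interpolation, $(c_0,\ldots,c_{3m-1})\mapsto j\sigma(t)$ is an affine isomorphism of $\bR^{3m}$ for every $t\in C_m$.
So $(\pi,t,c_0,\ldots,c_{3m-1})\mapsto\Gamma_\sigma(\pi,t)$ is a submersion.
Parametric transversality and Fubini's theorem finish the proof.
\end{proof}

Fix a layered network and $n$.
A \emph{site} is a pair consisting of a data index and a hidden neuron, and $\cS$ is the set of sites.
Running \eqref{eq:network} on all the inputs produces a vector of preactivations $u=(u_s)_{s\in\cS}$.
The next lemma recovers a critical point from $j\sigma(u)$ alone.

\begin{lemma}
\label{lem:backprop}
There are analytic maps $\Psi$, $U$, $\Delta$ of $(D,\vec\eps,J)\in\bR^{n(a+b)}\times\bR^d_{>0}\times(\bR^3)^\cS$, independent of $\sigma$, with the following properties.
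\begin{itemize}
\item[(i)]
If $\alpha$ is a critical point of $L+R_{\vec\eps}$ with preactivations $u$, then at $J=j\sigma(u)$ we have
\[
\alpha=\Psi,\qquad u=U,\qquad\det\Hess(L+R_{\vec\eps})(\alpha)=\Delta.
\]
\item[(ii)]
For every $(D,\vec\eps,J)$, we have $\Delta(D,\lambda\vec\eps,J)\neq0$ for all large $\lambda$.
\item[(iii)]
For every $(D,\vec\eps)$, we have $\Delta(D,\vec\eps,0)\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $J=(h_s,p_s,q_s)_{s\in\cS}$ and regard these as independent variables.
The first equation of \eqref{eq:network} expresses the preactivations and outputs as polynomials in $(\alpha,D,J)$.
Compute their first and second derivatives in $\alpha$ recursively, using the rules
\begin{equation}
\label{eq:rules}
\partial h_s=p_s\,\partial u_s,
\qquad
\partial\partial'h_s=q_s\,\partial u_s\,\partial'u_s+p_s\,\partial\partial'u_s.
\end{equation}
The chain rule then gives analytic maps $G(\alpha,D,J)$ and $H(\alpha,D,J)$, which equal $\nabla L(\alpha)$ and $\Hess L(\alpha)$ when $J=j\sigma(u)$.

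For fixed $(D,J)$, the blocks of $G$ form a triangular system.
The last block $G^{\ell+1}$ is the gradient of the convex function
\[
\alpha^{\ell+1}\mapsto\sum_i\zeta\bigl(A_{\ell+1}(\alpha^{\ell+1})(1,x_i,h_i^1,\ldots,h_i^\ell),\,y_i\bigr).
\]
For $j\leq\ell$, the block $G^j$ depends on $\alpha$ only through $\alpha^{j+1},\ldots,\alpha^{\ell+1}$.
Indeed, $\partial u^j/\partial\alpha^j$ depends only on $x$ and $h$, and it is propagated to the output by the $p_s$ and the matrices of later layers.

It follows that $G+2\diag(\vec\eps)\alpha=0$ has a unique solution $\alpha=\Psi(D,\vec\eps,J)$.
Its last block minimizes a strongly convex function, and is analytic by the implicit function theorem.
The other blocks are then given by explicit formulas, in decreasing order of $j$.
Define $U$ by substituting $\Psi$ into the polynomials for the preactivations, and set
\[
\Delta\coloneqq\det\bigl(H(\Psi,D,J)+2\diag(\vec\eps)\bigr).
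\]
This proves (i).

For (ii), replace $\vec\eps$ by $\lambda\vec\eps$ and keep $(D,J)$ fixed.
Convexity gives $2\lambda(\min_i\eps_i)|\Psi^{\ell+1}|\leq|G^{\ell+1}(0,D,J)|$.
By downward induction on the blocks, $\Psi\to0$ as $\lambda\to\infty$.
So $H(\Psi,D,J)$ stays bounded, and $H+2\lambda\diag(\vec\eps)$ is eventually invertible.

For (iii), all the expressions in \eqref{eq:rules} vanish at $J=0$.
Since $A_{\ell+1}$ is affine, the formal second derivatives of the outputs $f_i$ vanish too.
Thus $H=\sum_i(\partial f_i)^T(\nabla_z^2\zeta)(\partial f_i)$ is positive semidefinite, and $\Delta>0$.
\end{proof}

\subsection{The Morse property for all data sets}

\begin{proof}[Proof of Theorem \ref{thm:typical}]
By countability, we may fix the network and $n$.

\step{1}{We impose countably many transversality conditions on $\sigma$.}
A \emph{pattern} is a decomposition $\cS=\cS_0\sqcup\cS_1\sqcup\cdots\sqcup\cS_m$, where $m\geq0$ and only $\cS_0$ may be empty.
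Fix one.
Let $P$ be the manifold of triples $\pi=(D,\vec\eps,J_0)$ with $\vec\eps\in\bR^d_{>0}$ and $J_0\in(\bR^3)^{\cS_0}$.
Given $K=(K_1,\ldots,K_m)\in(\bR^3)^m$, let $J$ equal $J_0$ on $\cS_0$ and $K_i$ at every site of $\cS_i$.
By evaluating at $(D,\lambda\vec\eps,J)$, we regard $\Psi$, $U$, $\Delta$ as functions of $(\pi,\lambda,K)$.
Choose one site in each of $\cS_1,\ldots,\cS_m$, and let $\bar U\in\bR^m$ consist of the corresponding coordinates of $U$.

Let $g$ be one of the functions
\begin{equation}
\label{eq:list}
\lambda-1,\quad\Delta,\quad\partial_\lambda\Delta,\quad\partial_\lambda^2\Delta,\quad\ldots
\end{equation}
and put $M\coloneqq\dim P+1$.
Define $Y\subset P\times\bR_{>0}^M\times C_{mM}\times\bR^{3mM}$ by the conditions
\[
t^\nu=\bar U(\pi,\lambda^\nu,K^\nu),\qquad
g(\pi,\lambda^\nu,K^\nu)=0,\qquad
\partial_\lambda g(\pi,\lambda^\nu,K^\nu)\neq0
\qquad(\nu=1,\ldots,M).
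\]
The Jacobian of these equations in the variables $(\lambda^\nu,t^\nu)$ is triangular and invertible.
So $Y$ is a submanifold of codimension $M(m+1)$.
By Lemma \ref{lem:jets}, for typical $\sigma$ the set
\[
W\coloneqq\Gamma_\sigma^{-1}(Y)\subset P\times(\bR_{>0}\times\bR^m)^M
\]
is empty or a submanifold of dimension $\dim P$, for every pattern and every $g$.
Fix such a $\sigma$.

\step{2}{We prove (a) and (b).}
Suppose that one of them fails for some $(D,\vec\eps)$.
Then there is an uncountable set $E$ of pairs $(\lambda,\alpha)$ such that $\alpha$ is a critical point of $L+\lambda R_{\vec\eps}$, and either $\lambda=1$ or $\alpha$ is degenerate.
For $e\in E$, let $T_e\coloneqq\{u_s:s\in\cS\}\subset\bR$ be its set of preactivation values.
By the $\Delta$-system lemma, we may assume that any two of these sets meet in the same set $T_0$.

Each $e$ determines a pattern: $\cS_0$ consists of the sites with $u_s\in T_0$, and the other sites are grouped by the value of $u_s$.
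There are finitely many possibilities for the pattern and for $(u_s)_{s\in\cS_0}$.
Passing to an uncountable subset, we may assume that neither depends on $e$.
Then $\pi\coloneqq\bigl(D,\vec\eps,j\sigma((u_s)_{s\in\cS_0})\bigr)$ does not depend on $e$.

For $e=(\lambda,\alpha)$, let $t\in C_m$ list the values of $u$ on $\cS_1,\ldots,\cS_m$.
By Lemma \ref{lem:backprop}(i),
\[
t=\bar U(\pi,\lambda,j\sigma(t)),\qquad\alpha=\Psi(\pi,\lambda,j\sigma(t)).
\]
In particular $e\mapsto(\lambda,t)$ is injective, and we use it to view $E$ as a subset of $\bR_{>0}\times\bR^m$.
Moreover, some $g$ in \eqref{eq:list} satisfies $g=0\neq\partial_\lambda g$ at $(\pi,\lambda,j\sigma(t))$.
This is clear if $\lambda=1$.
Otherwise $\Delta$ vanishes at that point, and it does so to finite order in $\lambda$ by analyticity and Lemma \ref{lem:backprop}(ii).
Passing to an uncountable subset once more, we may assume that $g$ does not depend on $e$.

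The tuples $t$ of distinct elements of $E$ have no entry in common.
Therefore
\[
(\pi,e^1,\ldots,e^M)\in W\qquad\text{for all distinct }e^1,\ldots,e^M\in E.
\]
A subset of Euclidean space has only countably many isolated points, so we may choose distinct $e^1,\ldots,e^M$ that are not isolated in $E$.
Approach $e^\nu$ by other points of $E$, keeping the remaining entries fixed.
A limit of the normalized secants is a unit tangent vector to $W$ at $(\pi,e^1,\ldots,e^M)$, and it lies in the $\nu$-th factor.
We obtain $M$ independent tangent vectors, which contradicts $\dim W=M-1$.

\step{3}{We prove (c).}
Fix a rational pair $(D,\vec\eps)$ and a pattern with $\cS_0=\emptyset$, and set $\lambda=1$.
By Lemma \ref{lem:backprop}(iii), $\Delta$ is a nonzero analytic function of $K\in\bR^{3m}$.
Its zero set is therefore covered by the hypersurfaces $\{g=0,\ \nabla g\neq0\}$, where $g$ runs over $\Delta$ and its partial derivatives in $K$ of all orders.
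For each such $g$, the set
\[
\{(t,K)\in C_m\times\bR^{3m}: t=\bar U(K),\ g(K)=0,\ \nabla g(K)\neq0\}
\]
is a submanifold of codimension $m+1$.
By Lemma \ref{lem:jets}, the map $t\mapsto(t,j\sigma(t))$ misses it for typical $\sigma$.
These are countably many conditions in all.
A degenerate critical point would violate one of them, as we see by grouping its sites according to the value of $u_s$.
\end{proof}

\subsection{Finiteness}

The growth hypothesis below holds for softplus, GELU and SiLU, and is preserved by adding $\eta\psi$.

\begin{corollary}
\label{cor:finite}
Consider a fully connected network and any data set, with the L2 loss, or with cross entropy and labels that are probability vectors.
Let $\sigma$ be an analytic function satisfying the conclusions of Theorem \ref{thm:typical}, with $\sigma'(u)$ and $\sigma(u)-u\sigma'(u)$ bounded.
Then $L+\eps R_s$ has finitely many critical points for every $\eps>0$.
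For every $\eps_0>0$, it is Morse for all but finitely many $\eps\geq\eps_0$.
\end{corollary}

\begin{proof}
We first bound the critical points uniformly for $\eps\geq\eps_0$.
Let $\delta_i^j$ be the gradient of the $i$-th term of $L$ with respect to $u_i^j$.
At a critical point the last block is optimal given the others, by convexity, so
\[
L(\alpha)+\eps|\alpha^{\ell+1}|^2\leq\sum_i\zeta(0,y_i).
\]
Both losses are nonnegative and have bounded gradient on their sublevel sets.
Hence $\alpha^{\ell+1}$ and the $\delta_i^{\ell+1}$ are bounded.

For $j\leq\ell$, put $\gamma_i^j\coloneqq M_{j+1}^T\delta_i^{j+1}$, so that $\delta_i^j=\sigma'(u_i^j)\gamma_i^j$ coordinatewise.
Pairing the critical point equations with $\alpha^j$ and with $M_{j+1}$, and subtracting, gives
\[
2\eps\bigl(|\alpha^j|^2-|M_{j+1}|^2\bigr)
=\sum_i\gamma_i^j\cdot\bigl(\sigma(u_i^j)-u_i^j\sigma'(u_i^j)\bigr).
\]
Downward induction bounds every $\alpha^j$ and $\delta_i^j$.
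So the critical points lie in a fixed ball.
As $\Hess L$ is bounded on this ball, they are all nondegenerate when $\eps$ is large.

The critical locus for a given $\eps$ and the set of degenerate critical pairs $(\eps,\alpha)\in\bR_{>0}\times\bR^d$ are zero sets of analytic maps.
They are countable by (a) and (b), hence discrete.
The first is compact, and so is the part of the second with $\eps\geq\eps_0$.
Both of these are therefore finite.
\end{proof}

\section{Analytic activation functions}
\label{s:analytic}

\begin{theorem}
\label{thm:shallow}
Consider a fully connected network with layers of widths $a,k,b$, a real analytic activation function that is not a polynomial, and a nondegenerate loss.
Let $n>(2k+2)(2a+3)$.
Then for almost all inputs $x_1,\ldots,x_n$ and every $\eps>0$, the function $L+\eps R_s$ is Morse for almost all labels $y_1,\ldots,y_n$.
\end{theorem}

We keep these hypotheses until the end of \S\ref{ss:whole}.
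Neurons can satisfy many linear relations.
For example, softplus, GELU and SiLU all satisfy $\sigma(u)-\sigma(-u)=u$.
We avoid classifying such relations by following one neuron at a time along a family of critical points.

\subsection{Ridge functions}

Let $\cF$ be the set of functions on $\bR^a$ of the form
\begin{equation}
\label{eq:ridge}
\sum_{\nu=1}^{M}\bigl(c_\nu\,\sigma(u_\nu)+l_\nu\,\sigma'(u_\nu)\bigr),
\end{equation}
where $M\leq2k+2$, the $c_\nu$ are constants, and the $u_\nu$ and $l_\nu$ are affine functions.
We call $X=(x_1,\ldots,x_n)$ \emph{separating} if every member of $\cF$ that vanishes on $X$ vanishes identically.
Since $\cF$ contains the affine functions, the points of a separating tuple are not all equal.

\begin{lemma}
\label{lem:sample}
Almost every $X$ is separating.
\end{lemma}

\begin{proof}
Parametrize $\cF$ by an analytic function $G(\pi,x)$, with $\pi\in\bR^{n_0}$ and $n_0=(2k+2)(2a+3)$.
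Suppose that $G(\pi,\cdot)$ is nonzero and vanishes on $X$.
For each $i$, some $x$-derivative $G_i$ of $G$, possibly $G$ itself, satisfies $G_i(\pi,x_i)=0$ and $\nabla_xG_i(\pi,x_i)\neq0$.
For each of the countably many choices of derivatives, these conditions on $(\pi,X)$ define a manifold of dimension $n_0+na-n<na$.
Its projection to the space of tuples $X$ has measure zero.
\end{proof}

\begin{lemma}
\label{lem:ridge}
\begin{itemize}
\item[(i)]
Suppose that \eqref{eq:ridge} vanishes identically, and that the gradients of the $u_\nu$ are nonzero and span distinct lines.
Then every $l_\nu$ is constant.
\item[(ii)]
If $\beta$ is analytic on an open interval $I\subset\bR_{>0}$, then the functions $s\mapsto\sigma(ts+\beta(t))$, $t\in I$, span an infinite-dimensional space.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\nu>1$, choose $\xi_\nu\in\bR^a$ with $\partial_{\xi_\nu}u_\nu=0$ and $\partial_{\xi_\nu}u_1=1$.
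Applying $\prod_{\nu>1}\partial_{\xi_\nu}^2$ gives $c\,\tau(u_1)+l_1\tau'(u_1)=0$, where $c$ is a constant and $\tau=\sigma^{(2M-2)}$.
Hence $l_1$ is a function of $u_1$ on the nonempty open set where $\tau'(u_1)\neq0$.
If $l_1$ is not constant, then $l_1=\gamma(u_1-s_0)$ with $\gamma\neq0$.
The Taylor coefficients $\tau_i$ of $\tau$ at $s_0$ then satisfy $(c+\gamma i)\tau_i=0$.
So $\tau$, and hence $\sigma$, is a polynomial, a contradiction.
The same argument applies to each $l_\nu$.

(ii) Suppose that the span is finite-dimensional.
It contains the $t$-derivatives of all orders at a point $t_0$, so these satisfy a linear relation.
Put $z=t_0s+\beta(t_0)$.
The $m$-th derivative is $(s+\beta'(t_0))^m\sigma^{(m)}(z)$ plus lower derivatives of $\sigma$ with polynomial coefficients.
Thus $\sigma$ solves a linear differential equation with polynomial coefficients, whose leading coefficient has no zeros off the real axis.
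So $\sigma$ continues holomorphically to the upper and lower half-planes.
It is also holomorphic near the real axis, so it is entire.

Now take a linear relation among the functions $\sigma(ts+\beta(t))$ and solve for the term with the largest $t$.
This gives $\sigma(z)=\sum_ic_i\sigma(\theta_iz+z_i)$ with $0<\theta_i<1$.
Hence there are constants $C$ and $\theta<1$ such that
\[
\max_{|z|\leq R}|\sigma(z)|\leq C\max_{|z|\leq\theta R}|\sigma(z)|
\]
for all large $R$.
By iteration $\sigma$ has polynomial growth, so it is a polynomial.
This is a contradiction.
\end{proof}

\subsection{A single neuron}

Fix a separating $X$.
A neuron is a triple $\omega=(v,w,\beta)\in\bR^b\times\bR^a\times\bR$, and its preactivation is the affine function $u(x)=w\cdot x+\beta$.
We identify $\bR^{nb}$ with the space of $\bR^b$-valued functions on the data indices, and set
\[
\varphi(\omega)\coloneqq\bigl(v\,\sigma(u(x_i))\bigr)_{i\leq n}\in\bR^{nb}.
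\]
The parameters of the network are $\alpha=(\omega_1,\ldots,\omega_k,\mathbf b)$, and its vector of outputs is $F(\alpha)\coloneqq\sum_j\varphi(\omega_j)+(\mathbf b,\ldots,\mathbf b)$.
For $r=(r_1,\ldots,r_n)\in\bR^{nb}$, put $\rho\coloneqq\sum_ir_i$ and
\begin{align*}
\phi_r(\omega)&\coloneqq\langle r,\varphi(\omega)\rangle+\tfrac12|\omega|^2,\\
\Phi_r(\alpha)&\coloneqq\langle r,F(\alpha)\rangle+\tfrac12|\alpha|^2
=\sum_j\phi_r(\omega_j)+\rho\cdot\mathbf b+\tfrac12|\mathbf b|^2.
\end{align*}
In terms of $g_r(w,\beta)\coloneqq\sum_ir_i\,\sigma(w\cdot x_i+\beta)\in\bR^b$, the critical point equations of $\phi_r$ are
\begin{equation}
\label{eq:neuron}
v=-g_r,\qquad
\beta=g_r\cdot\partial_\beta g_r,\qquad
w\cdot\xi=g_r\cdot\partial_\xi g_r\quad(\xi\in\bR^a).
\end{equation}
Here $\partial_\xi$ is the directional derivative in $w$.
In particular, $w\neq0$ implies $v\neq0$ at a critical point.

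\begin{lemma}
\label{lem:neuron}
For almost every $r$, the function $\phi_r$ is Morse, and hence so is $\Phi_r$.
\end{lemma}

\begin{proof}
We claim that zero is a regular value of $(\omega,r)\mapsto\nabla\phi_r(\omega)$ on the open set $\{w\neq0\}$.
Suppose that at a zero, $\dot\omega=(\dot v,\dot w,\dot\beta)$ is orthogonal to the image of the differential.
This means that $d\varphi(\dot\omega)=0$ and $(\Hess\phi_r)\dot\omega=0$.
Since $X$ is separating, the first equation gives
\[
\dot v\,\sigma(u)+v\,(\dot w\cdot x+\dot\beta)\,\sigma'(u)=0\qquad\text{on }\bR^a.
\]
As $v\neq0$, Lemma \ref{lem:ridge}(i) gives $\dot w=0$.
If also $\dot\beta=0$, then $\dot\omega=0$, as required.
Otherwise we normalize $\dot\beta=1$, and find $\sigma'=\kappa\sigma$ and $\dot v=-\kappa v$ for some $\kappa$.
The vector field $Z=(-\kappa v,0,1)$ then annihilates $\varphi$ everywhere, so $Z\phi_r=\beta-\kappa|v|^2$.
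At our critical point this yields $(\Hess\phi_r)\dot\omega=\nabla(Z\phi_r)\neq0$, a contradiction.
The claim follows.
By parametric transversality, for almost every $r$ all critical points with $w\neq0$ are nondegenerate.

At a critical point with $w=0$, equations \eqref{eq:neuron} read
\[
v=-\sigma(\beta)\rho,\qquad
\beta=\sigma(\beta)\sigma'(\beta)|\rho|^2,\qquad
\sigma(\beta)\sigma'(\beta)\sum_i(\rho\cdot r_i)x_i=0.
\]
The last sum is a nonzero polynomial in $r$.
For almost every $r$ we therefore get $\sigma(\beta)\sigma'(\beta)=0$, and so $\omega=(-\sigma(0)\rho,0,0)$.
The determinant of $\Hess\phi_r$ at this point is a polynomial in $r$ that equals $1$ at $r=0$.
It is thus nonzero almost everywhere.
\end{proof}

\subsection{The whole network}
\label{ss:whole}

At a critical point of $L+\eps R_s$, the role of $r$ is played by the rescaled residuals.
These depend on $\alpha$, so Lemma \ref{lem:neuron} is not yet enough: an open set of labels could conceivably produce residuals in the exceptional null set.
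The next proposition rules this out.
Let
\[
\cZ\coloneqq\{(\alpha,r):\nabla\Phi_r(\alpha)=0,\ \det\Hess\Phi_r(\alpha)=0\}.
\]

\begin{proposition}
\label{prop:rank}
On every analytic submanifold $\cY\subset\cZ$, the map $(\alpha,r)\mapsto(F(\alpha),r)$ has rank less than $nb$ at every point.
\end{proposition}

\begin{proof}
Suppose not.
We shrink $\cY$ to a nonempty open subset on which this rank is at least $nb$ and the projection to $r$ has constant rank.
After shrinking again, this projection is analytically equivalent to $B\times Q\to B$, where $B\subset\bR^{nb}$ is a submanifold and $Q$ is a ball.
Call a tangent vector \emph{vertical} if it is tangent to a fiber.
We may also assume that each $dw_j$ and each $d\beta_j$ has constant rank on vertical vectors.
Let $e_j$ be this rank for $dw_j$.
By Lemma \ref{lem:neuron}, $B$ has measure zero, so its normal spaces $V_r\coloneqq(T_rB)^\perp$ are nonzero.

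\step{1}{At each point of $\cY$, the vertical derivatives of $\varphi(\omega_1),\ldots,\varphi(\omega_k)$ lie in $V_r$ and together span it.}
Since $\omega_j$ is critical for $\phi_r$, we have $d\bigl(\phi_r(\omega_j)\bigr)=\langle\varphi(\omega_j),dr\rangle$ on $\cY$.
This $1$-form is therefore closed.
Evaluating its exterior derivative on a vertical vector $\tau$ and an arbitrary tangent vector $\tau'$ gives
\[
\bigl\langle d(\varphi\circ\omega_j)(\tau),\,dr(\tau')\bigr\rangle=0.
\]
So $d(\varphi\circ\omega_j)(\tau)\in V_r$.
The bias $\mathbf b=-\rho$ is constant on fibers, so $dF(\tau)$ is the sum of these $k$ vectors.
By the assumption on the rank, the vectors $dF(\tau)$ fill a space of dimension at least $nb-\dim B=\dim V_r$.
This proves Step 1.

We record two consequences.
Along a fiber, each $\varphi(\omega_j)$ stays in a translate of $V_r$.
Also, $v_j$ is a function of $(r,w_j,\beta_j)$ by \eqref{eq:neuron}, so
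\begin{equation}
\label{eq:dim}
\dim V_r\leq\sum_j(e_j+1).
\end{equation}

\step{2}{Every $w_j$ is constant on the fibers.}
Suppose that $e\coloneqq\max_je_j\geq1$, and let $(v,w,\beta)$ be a neuron that attains the maximum.
By \eqref{eq:dim}, $\dim V_r\leq2ke$.
We work on a connected open subset of one fiber where $w\neq0$, and hence $v\neq0$.

Suppose first that the line $\bR w$ is not constant there.
Choose $2k+1$ points with distinct lines.
At each, choose an $e$-dimensional space of vertical vectors on which $dw$ is injective.
By Step 1, differentiating $\varphi$ maps the direct sum of these spaces to $V_r$.
Since $(2k+1)e>\dim V_r$, this map has a nonzero kernel.
We get a relation
\[
\sum_{\nu=1}^{2k+1}\bigl(\dot v_\nu\,\sigma(u_\nu)+v_\nu\,(\dot w_\nu\cdot x+\dot\beta_\nu)\,\sigma'(u_\nu)\bigr)=0
\]
on $X$, in which some $\dot w_\nu$ is nonzero.
It holds on all of $\bR^a$, because $X$ is separating.
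Taking a coordinate in which the corresponding $v_\nu$ is nonzero contradicts Lemma \ref{lem:ridge}(i).

Suppose next that the line is constant, so that $e=1$.
There is an analytic arc in the fiber along which $w=tw_0$, with $w_0\neq0$ and $t$ in an interval around $1$.
After shortening the arc, some coordinate of $v$ does not vanish on it.
The vectors $\varphi(\omega(t))$ span a space of dimension at most $\dim V_r+1\leq2k+1$.
So any $2k+2$ of the functions $\sigma(tw_0\cdot x+\beta(t))$ are linearly dependent on $X$, and hence on $\bR^a$.
This contradicts Lemma \ref{lem:ridge}(ii).

\step{3}{Some neuron has nonconstant $\beta$ on the fibers, and $w\neq0$ somewhere.}
By Step 2, each $w_j$ is an analytic function of $r\in B$, and $\dim V_r\leq k$.
Call a neuron \emph{moving} if its $d\beta$ is nonzero on vertical vectors.
The other neurons are constant on the fibers.
Since $V_r\neq0$, a moving neuron exists.
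Its bias covers an interval in every fiber.
By \eqref{eq:neuron} and analyticity in $\beta$, the identities
\begin{equation}
\label{eq:moving}
|g_r|^2=\beta^2+C(r),\qquad g_r\cdot\partial_\xi g_r=w(r)\cdot\xi
\end{equation}
hold at $(w(r),\beta)$ for all $r\in B$, $\beta\in\bR$ and $\xi\in\bR^a$, with some constant $C(r)$.

Suppose that every moving neuron has $w\equiv0$.
By Step 1, $V_r$ consists of constant functions on the data.
So $T_rB$ contains every $\dot r$ with $\sum_i\dot r_i=0$.
Here $g_r=\sigma(\beta)\rho$, and \eqref{eq:moving} gives $\rho\neq0$ and $\sum_i(\rho\cdot r_i)x_i=0$ on $B$.
Choose $i,i'$ with $x_i\neq x_{i'}$.
Differentiate the last identity in the direction with $\dot r_i=\rho$, $\dot r_{i'}=-\rho$ and all other entries zero.
We obtain $|\rho|^2(x_i-x_{i'})=0$, a contradiction.

\step{4}{We reach a contradiction.}
Fix a moving neuron and a point $r\in B$ at which $w\neq0$, and write $g(\beta)\coloneqq g_r(w,\beta)$.
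Arguing as in the last paragraph of Step 2, any $k+2$ of the translates $\sigma(\cdot+\beta)$, for $\beta$ in some interval, are linearly dependent.
So the derivatives of $\sigma$ span a finite-dimensional space, and
\[
\sigma(s)=\sum_\kappa P_\kappa(s)e^{\kappa s}
\]
for finitely many $\kappa\in\mathbb C$ and nonzero polynomials $P_\kappa$.
Since $\sigma$ is not a polynomial, a nonzero $\kappa$ occurs.
Let $\mu$ be the largest degree of a $P_\kappa$ with $\kappa\neq0$, attained at $\kappa_0$.

The function $g$ is entire.
Suppose that its values on $\bR$ span only a line.
Then \eqref{eq:moving} makes $\beta^2+C(r)$ the square of an entire function, which forces $C(r)=0$.
So $g(0)=0$, and the second identity in \eqref{eq:moving} gives $w=0$, which is false.
We can therefore choose real $\beta',\beta''$ such that $g(\beta')$ and $g(\beta'')$ are linearly independent.

Let $T\coloneqq\{\dot r\in T_rB:dw(\dot r)=0\}$.
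Differentiating the second identity in \eqref{eq:moving} along $T$ shows that $T^\perp$ contains the restriction to $X$ of every function
\[
\chi_{\xi,\beta}(x)\coloneqq
\partial_\xi g_r(w,\beta)\,\sigma(w\cdot x+\beta)+g(\beta)\,(\xi\cdot x)\,\sigma'(w\cdot x+\beta).
\]
The subspace $V_r\subset T^\perp$ has codimension at most $a$, and $\chi_{\xi,\beta}$ is linear in $\xi$.
So there is a nonzero pair $(\xi',\xi'')\in\bR^{2a}$ for which the restriction of $\chi_{\xi',\beta'}+\chi_{\xi'',\beta''}$ lies in $V_r$.
By symmetry we may assume $\xi'\neq0$.

By Steps 1 and 2, every element of $V_r$ has the form $\sum_j\bigl(\dot v_j\sigma(u_j)+v_j\dot\beta_j\sigma'(u_j)\bigr)$.
Apply a linear functional on $\bR^b$ that equals $1$ on $g(\beta')$ and $0$ on $g(\beta'')$.
We get constants such that
\[
(\xi'\cdot x)\,\sigma'(w\cdot x+\beta')
=c'\sigma(w\cdot x+\beta')+c''\sigma(w\cdot x+\beta'')
+\sum_{j=1}^k\bigl(c_j\sigma(u_j)+\tilde c_j\sigma'(u_j)\bigr)
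\]
on $X$, and hence on $\bR^a$.
Each side has a unique expansion in the exponentials $e^{\theta\cdot x}$, $\theta\in\mathbb C^a$, with polynomial coefficients.
On the left, the coefficient at $\theta=\kappa_0w\neq0$ has degree $\mu+1$.
On the right, every coefficient with $\theta\neq0$ has degree at most $\mu$.
This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shallow}]
By Lemma \ref{lem:sample}, we may assume that $X$ is separating.
Fix $\eps>0$, write $y=(y_1,\ldots,y_n)$, and set
\[
r_i(\alpha,y)\coloneqq\frac1{2\eps}\nabla_z\zeta(f_\alpha(x_i),y_i).
\]
Then $\nabla(L+\eps R_s)(\alpha)=2\eps\,\nabla\Phi_r(\alpha)$ at $r=r(\alpha,y)$.
Since $\zeta$ is nondegenerate, $\Theta(\alpha,y)\coloneqq(\alpha,r(\alpha,y))$ is a local diffeomorphism, and $y$ is locally a smooth function of $(F(\alpha),r)$.

Write the analytic set $\cZ$ as a countable union of analytic submanifolds $\cY$.
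By Proposition \ref{prop:rank}, the projection to $y$ has rank less than $nb$ on each $\Theta^{-1}(\cY)$.
By Sard's theorem, almost every $y$ lies outside the projection of $\Theta^{-1}(\cZ)$.

On the complement of the closed set $\cZ$, zero is a regular value of $(\alpha,r)\mapsto\nabla\Phi_r(\alpha)$.
So it is a regular value of $(\alpha,y)\mapsto\nabla(L+\eps R_s)(\alpha)$ on the complement of $\Theta^{-1}(\cZ)$.
By parametric transversality, for almost every $y$ all critical points in this complement are nondegenerate.
Together with the previous paragraph, this proves the theorem.
\end{proof}

\subsection{Two hidden layers}

The following example marks the limits of both theorems.

\begin{example}
\label{ex:two}
Take $\sigma(u)=\sqrt{1+u^2}$, a fully connected network with widths $a,3,2,1$, and the L2 loss.
Set all parameters of the first layer to zero.
Given $t\in\bR^2$, give the $j$-th neuron of the second hidden layer three incoming weights and a bias equal to $t_j/4$, and the outgoing weight $\sigma(t_j)/2$.
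Set the output bias to $1/2$.

Then $f_\alpha$ is the constant $(3+|t|^2)/2$.
Since $\sigma'(0)=0$ and $\sigma(u)\sigma'(u)=u$, we have $\nabla_\alpha f_\alpha(x)=2\alpha$ for every $x$.
If $\bar y$ is the mean label, it follows that
\[
\nabla(L+\eps R_s)(\alpha)=2\bigl(n(3+|t|^2-2\bar y)+\eps\bigr)\alpha.
\]
So $L+\eps R_s$ has a circle of critical points for every data set with $\bar y>3/2$ and every $\eps$ with $0<\eps<n(2\bar y-3)$.
\null\hfill$\triangle$
\end{example}

\section{Conclusion}

In two broad settings, one regularization coefficient does the work of the $d$ coefficients in \cite{BCL}.
For a typical smooth activation function, this holds for all layered networks and all data.
For one hidden layer and enough generic data, it holds for every non-polynomial analytic activation function.

Our results do not settle the case of unperturbed softplus, GELU or SiLU with several hidden layers, or with fewer data points than Theorem \ref{thm:shallow} requires.
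By Example \ref{ex:two}, a proof for deep networks must use more about these functions than that they are analytic and not polynomial.
We also leave open the case of weights shared between layers, where the system in Lemma \ref{lem:backprop} is no longer triangular.

\end{document}
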